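# THE LIMITS OF MATCHING SAMPLEWISE PERTURBATIONS: ROUNDS, ORDERS, AND AN EXACT RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary kernel logistic regression, with an adjusted ridge and output scale, reproduces the population predictor of samplewise adversarial perturbation up to an error cubic in the label signal $\epsilon$. We determine how far this matching can be improved in the worst case over unit-diagonal kernels. A control knows the input law, runs $r$ adaptive rounds of $Q$ ordinary fits whose weights and offsets are functions of the input, and processes the results freely. At fixed ridge and positive radius, the best error has order exactly $\epsilon^{2r+1}$. One explicit fit per round attains it. On a kernel of rank $O(r^4Q)$, no randomized control improves this order, even if an oracle selects the best linear combination of $Q$ outputs. On a related design, every such control disagrees with the samplewise classifier on nearly half of the inputs for some weak signal. At a fixed signal bound $\epsilon$ and radius $\delta$, with a ridge that decreases suitably with $r$ (for example $r^{-6}$), the minimax error of deterministic controls has the exact geometric rate $\theta/(1+\sqrt{1-\theta^2})$, where $\theta=\epsilon\tanh\delta$. For unrestricted labels this rate is $\tanh(\delta/2)$.

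## 1 Introduction

Per-example versions of Sharpness-Aware Minimization (Foret et al., 2021) are often explained or approximated by reweighting an ordinary loss (Zhou et al., 2022; Baek et al., 2024). Anonymous (2026) compares the two kinds of learning rule exactly in a normalized RKHS. For a label mean of size $\epsilon$, that work chooses a ridge $\lambda$ and an output scale $\gamma$ such that

$$\underbrace{f^{\rm samplewise}}_{\text{radius }\delta,\ \text{ridge }\tau}\;=\;\underbrace{\gamma\, f^{\rm ordinary}}_{\text{radius }0,\ \text{ridge }\lambda}\;+\;O(\epsilon^3).$$

It also computes the cubic discrepancy and shows that it can be nonzero.

That separation concerns one control with two parameters. A richer control might remove it by mixing ridges, reweighting inputs, recalibrating the output, or fitting again. We ask: *Can any ensemble of ordinary fits remove the cubic term? How much does each refit gain? What does matching cost when the signal is not small?*

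Our answer has four steps. **First**, we identify exactly what a weighted ordinary fit observes about the labels. **Second**, we give a refitting rule that gains two orders in $\epsilon$ per fit. **Third**, we construct a layered design on which the samplewise predictor multiplies a chain of matrices encoded in the labels. A control advances only one matrix per round, so the refitting rule has the optimal order. **Finally**, we move the same design to large scores and obtain the exact geometric cost of deterministic matching.

**Contributions.** All results concern population minimizers and controls whose weights and offsets do not depend on an example's own label.

- **An exact hierarchy of matching orders.** At fixed ridge and positive radius, the worst-case error after $r$ rounds has order $\epsilon^{2r+1}$ for every fixed number of fits per round. In particular, no one-round ensemble of fixed size improves the cubic order on all kernels.
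- **Disagreement at chance level.** On a suitable finite design and for sufficiently weak signal, the undetermined term decides the predicted label on almost all inputs.
- **An exact geometric rate.** For deterministic controls and a ridge that vanishes sufficiently fast but subexponentially in $r$, we determine the optimal contraction per round for every radius and signal bound.

## 2 Related Work

**Samplewise perturbation and matched controls.** The closest work is Anonymous (2026, Propositions 1, 4 and 5). We take from it the objective, its reduction to a margin shift, and the one-fit control. It gives neither higher-order controls nor lower bounds over a class of controls. Our refitting rule is in the spirit of iteratively reweighted least squares (Nelder & Wedderburn, 1972).

**Sufficient label statistics.** Patrini et al. (2016) show that losses with a linear odd part, including the logistic loss, depend on the labels only through a mean operator. Proposition 1 is a weighted form of their observation. The shifted loss has a nonlinear odd part, and our results measure how many rounds of mean operators this nonlinearity costs.

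**Lower bounds for adaptive computation.** Tridiagonal chains and resisting oracles are classical (Nemirovski & Yudin, 1983), as is losing one link per round in pointer chasing (Nisan & Wigderson, 1993). Arjevani & Shamir (2015) bound the communication needed to minimize sums of related objectives, and Dereziński et al. (2026) bound the matrix–vector products needed for linear systems. Dagan & Feldman (2020) treat one round of approximate statistical queries for linear models. Kacham & Woodruff (2023) treat rounds of general linear measurements for recovering a planted low-rank matrix. Our setting combines exact answers, known features, a prescribed nonlinear loss, and a label mean that is bounded pointwise. To respect that bound, we use the leverage-reweighting idea of Cohen et al. (2015).

## 3 An Exact Model of Ordinary-Logistic Controls

Let $\mathcal H$ be a real separable RKHS with measurable sections $K_x$ and $K(x,x)=1$. Write $\|\cdot\|$ for its norm and $\|\cdot\|_2\le\|\cdot\|$ for the norm of $L^2(P_X)$. Put $\mathcal J^*v=\mathbb E[v(X)K_X]$ and $T=\mathbb E[K_X\otimes K_X]$. Labels $Y\in\{-1,1\}$ have conditional mean $\eta(X)$, where $\|\eta\|_\infty\le\epsilon\le1$. Let $\ell(t)=\log(1+e^{-t})$ and $\sigma(t)=(1+e^{-t})^{-1}$.

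Fix $\tau,\delta>0$. The worst perturbation of norm at most $\delta$ lowers an example's margin by exactly $\delta$. The samplewise predictor $f_\eta$ therefore minimizes

$$F_\eta(f)=\mathbb E\,\ell(Yf(X)-\delta)+\tfrac\tau2\|f\|^2 .$$

Set $s=\sigma(\delta)$, $p=\sigma'(\delta)$, and

$$a(t)=\frac{\sigma(\delta+t)-\sigma(\delta-t)}2,\qquad b(t)=\frac{\sigma(\delta+t)+\sigma(\delta-t)}2 .$$

The function $a$ is odd, $b$ is even, and all their derivatives are bounded. Averaging over $Y$ gives

$$\nabla F_\eta(f)=\tau f+\mathcal J^*[a(f)-\eta\, b(f)],\qquad \|f_\eta\|\le\epsilon/\tau, \tag{1}$$

where the bound follows from $\tau$-strong convexity.

**Fits and controls.** For a bounded measurable weight $v\ge0$, a bounded measurable offset $\phi$, and $\lambda>0$, define

$$\operatorname{Fit}(v,\phi,\lambda)=\arg\min_{h\in\mathcal H}\ \mathbb E\big[v(X)\,\ell\big(Y(h(X)+\phi(X))\big)\big]+\tfrac\lambda2\|h\|^2 .$$

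An *$(r,Q)$-control* knows $K,P_X,\tau,\delta,\epsilon$, but not $\eta$. In each of $r$ rounds it chooses $Q$ triples $(v,\phi,\lambda)$ using the results of earlier rounds, and receives the exact fits. It then returns any $g\in L^2(P_X)$. Its choices are measurable and otherwise unrestricted.

**Proposition 1 (What one fit observes).** *Given $K,P_X,v,\phi,\lambda$, the vectors $\operatorname{Fit}(v,\phi,\lambda)$ and $\mathcal J^*(v\eta)$ determine each other.*

Indeed, the fit is the unique solution of its stationarity equation

$$2\lambda h+\mathcal J^*\big[v\tanh\big((h+\phi)/2\big)\big]=\mathcal J^*(v\eta). \tag{2}$$

A fit with weight $b(g)$ thus reveals $\nabla F_\eta(g)$. Conversely, on a kernel of rank $d$, a round reveals at most $Qd$ linear functionals of $\eta$. Our lower bounds allow *any* $Qd$ linear functionals per round.

## 4 What Refitting Recovers

Put $\lambda=\tau/(4p)$ and $\gamma=s/(2p)$. Starting from $g_0=0$, define

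$$g_{j+1}=\gamma\operatorname{Fit}\left(\frac{b(g_j)}s,\ \ \log\frac{\sigma(\delta+g_j)}{\sigma(\delta-g_j)}-\frac{g_j}\gamma,\ \ \lambda\right). \tag{3}$$

The first fit has unit weight and zero offset, so $g_1$ is the control of Anonymous (2026).

**Theorem 2 (Two orders per fit).** *There are $C,\epsilon_0>0$, depending only on $\tau$ and $\delta$, such that for every unit-diagonal kernel, every input law, and $\|\eta\|_\infty\le\epsilon\le\epsilon_0$,*

$$\|g_r-f_\eta\|\le\frac\epsilon\tau\,(C\epsilon^2)^r\qquad(r\ge1).$$

The weight and offset make the two score equations agree at the current predictor. Their derivatives then differ by $O(\epsilon^2)$ (Appendix A).

**Which part of the mismatch matters?** Some of this difference involves only the input law, and a control could compute it. The term $\eta\,b'(f)\approx\sigma''(\delta)\eta f$ involves the unknown labels. The next section shows that this term prevents further improvement.

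## 5 What $r$ Rounds Leave Undetermined

To allow for ideal tuning, let the control return a subspace $V\subset L^2(P_X)$ of dimension at most $Q$. We charge it only the distance from $f_\eta$ to $V$. This covers oracle selection of an output scale and of a mixture over $Q$ ridges.

**Theorem 3 (The order $2r+1$ is optimal).** *For all $r,Q\ge1$ there are a finitely supported input law and a unit-diagonal kernel of rank $8r^3(r+1)Q+2$ with the following property. For all $\tau,\delta>0$ there are $c,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, every randomized $(r,Q)$-control satisfies*

$$\sup_{\|q\|_\infty\le1}\ \mathbb E\inf_{g\in V}\|f_{\epsilon q}-g\|_2\ \ge\ c\,\epsilon^{2r+1}.$$

*For any family of controls indexed by $\epsilon$, a single $q$ attains this bound along a sequence $\epsilon\to0$. The constants may depend on $r,Q,\tau,\delta$.*

The design has $r+1$ layers of coordinates. Its labels encode a vector $z$ and matrices $Z_1,\dots,Z_r$ between consecutive layers. The weights of $f_\eta$ on the last layer equal a nonzero constant times

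$$\epsilon^{2r+1}Z_r\cdots Z_1z+O(\epsilon^{2r+2}).$$

A control cannot aim its measurements of $Z_t$ until it knows the vector on which $Z_t$ acts. It spends its first round learning $z$, and stays one step behind (Appendices B and C).

**Why the rank must grow with $Q$.** Suppose $\mathcal H$ has an orthonormal basis $\psi_1,\dots,\psi_d$ with $d<Q$. After computing $g_1$, use the positive weights $b(g_1)$ and $1+b'(g_1)\psi_k$ in the second round. By Proposition 1, the two rounds reveal the gradient and Hessian of $F_\eta$ at $g_1$. One Newton step then has error $O(\|g_1-f_\eta\|^2)=O(\epsilon^6)$. For $r=2$, the linear dependence of the rank on $Q$ is therefore necessary.

**Corollary 4 (Disagreement at chance level).** *For all $r,Q\ge1$ and $\zeta\in(0,1/2)$ there are a finitely supported input law and a unit-diagonal kernel such that the following holds for all $\tau,\delta>0$ and all sufficiently small $\epsilon>0$. Every randomized $(r,Q)$-control returning a function $g$ has a signal $q$, with $\|q\|_\infty\le1$, for which*

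$$\mathbb E\,P_X\big(\operatorname{sign}g\ne\operatorname{sign}f_{\epsilon q}\big)\ge\tfrac12-\zeta .$$

Anonymous (2026) reports that its matched control changes $0.12\%$–$1.02\%$ of classifications on frozen image features. Corollary 4 rules out a distribution-free guarantee of this kind for any fixed number of fits. The inputs responsible have balanced labels, so the corollary does not order the two risks.

## 6 Fixed Signal and the Role of the Ridge

The constant in Theorem 2 depends on the ridge. With a small ridge, rare inputs can receive large scores even under a weak signal. The relevant quantity is then the ratio of label-dependent to label-free curvature. Since $\sigma'(u)=1/(2+2\cosh u)$,

$$-\frac{b'(t)}{a'(t)}=\frac{\sinh\delta\,\sinh t}{1+\cosh\delta\,\cosh t}. \tag{4}$$

This ratio has magnitude below $\tanh\delta$ and tends to $\tanh\delta$ as $t\to\infty$. Define

$$\theta=\epsilon\tanh\delta,\qquad \rho=\frac{\theta}{1+\sqrt{1-\theta^2}},\qquad \mathcal E_{r,Q}(\tau)=\sup_{K,P_X}\ \inf_{\text{controls}}\ \sup_{\|\eta\|_\infty\le\epsilon}\|g-f_\eta\|_2,$$

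where the infimum is over *deterministic* $(r,Q)$-controls.

**Theorem 5 (Matching geometric bounds).** *Fix $\delta>0$, $\epsilon\in(0,1]$, and $0<\rho_-<\rho<\rho_+<1$. There are $c,C>0$, depending only on these numbers, such that for all $r,Q\ge1$,*

$$\mathcal E_{r,Q}(\tau)\le C\tau^{-C}\rho_+^{\,r}\qquad\text{if }0<\tau\le1, \tag{5}$$

$$\mathcal E_{r,Q}(\tau)\ge \frac cQ\,\rho_-^{\,r}\qquad\text{if }0<\tau\le \frac{c}{Q^2r^5}. \tag{6}$$

*The upper bound uses one fit per round and also holds in the RKHS norm.*

The upper bound uses the known balanced-label objective as a preconditioner. For the lower bound, each $Z_t$ is made invisible to the first $t$ rounds while keeping almost the largest coupling that bounded labels permit (Appendix D).

**Corollary 6 (Exact rate).** *If $Q_r^2r^5\tau_r\to0$ and $\log(1/\tau_r)=o(r)$, then $\mathcal E_{r,Q_r}(\tau_r)^{1/r}\to\rho$. For $\epsilon=1$, this limit is $\tanh(\delta/2)$.*

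The hypotheses imply $\log Q_r=o(r)$, so the corollary follows by taking $r$th roots in (5) and (6). For unrestricted labels, each factor $e$ of accuracy costs $1/\log\coth(\delta/2)$ rounds in this regime. That number is asymptotic to $e^\delta/2$ as the radius grows. For weak signals, $\rho$ has order $\epsilon$, so the $O(\epsilon^2)$ contraction of Theorem 2 cannot hold uniformly in the ridge.

## 7 Discussion and Conclusion

The cubic discrepancy reflects label information that one round of ordinary fits can miss. In the worst case, the two-parameter control of Anonymous (2026) already has the best order available to any one-round ensemble of fixed size. Each further round gains exactly two orders at fixed ridge. With a vanishing ridge, the curvature ratio (4) fixes the deterministic cost of matching.

The lower bounds use finite-rank kernels, as arise from frozen features. They cannot hold for every kernel, since one exact fit determines $\eta$ when $\mathcal J^*$ is injective. They do not cover fits whose weights or offsets depend on an example's own label; the offset $-\delta Y$ would reproduce the samplewise objective at once. We have not determined the geometric rate for randomized controls, and we give no finite-sample results.

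# Appendix

| Main-text result | Proof and supporting ingredients |
|---|---|
| Theorem 2: two orders per fit | Appendix A |
| Theorem 3 and Corollary 4: weak-signal lower bounds | Lemmas B.1, B.2 and C.1; Appendices C.2 and C.3 |
| Theorem 5: upper bound | Appendix D.1 |
| Theorem 5: lower bound | Lemmas B.1, D.1 and D.2; Appendix D.3 |

Finite-dimensional vectors carry the Euclidean norm, and matrices the operator norm unless marked otherwise.

## A The refitting rule

*Proof of Theorem 2.* Put $f=f_\eta$ and $\psi(t)=\frac12\log\frac{\sigma(\delta+t)}{\sigma(\delta-t)}$, so that $\tanh\psi=a/b$. Multiply (2) by $s$ and use $2s\lambda/\gamma=\tau$. This shows that $g_{j+1}$ is the zero of

$$S_j(g)=\tau g+\mathcal J^*\Big[b(g_j)\Big\{\tanh\Big(\psi(g_j)+\frac{g-g_j}{2\gamma}\Big)-\eta\Big\}\Big].$$

This map is $\tau$-strongly monotone, so $\|g_{j+1}-f\|\le\|S_j(f)\|/\tau$. Subtracting $\nabla F_\eta(f)=0$ gives $S_j(f)=\mathcal J^*R(f,g_j)$, where

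$$R(t,t')=b(t')\tanh\Big(\psi(t')+\frac{t-t'}{2\gamma}\Big)-a(t)+\eta\,\{b(t)-b(t')\}.$$

We have $R(t',t')=0$ and

$$\partial_tR=\frac{b(t')}{2\gamma}\operatorname{sech}^2\Big(\psi(t')+\frac{t-t'}{2\gamma}\Big)-a'(t)+\eta\, b'(t).$$

For $|t|,|t'|\le1$, the first term is $p+O(t^2+t'^2)$ because $s/(2\gamma)=p$. Also $a'(t)=p+O(t^2)$ and $b'(t)=O(|t|)$. Hence $|\partial_tR|\le C'\epsilon^2$ when $|t|,|t'|\le2\epsilon/\tau\le1$.

Suppose $\|g_j-f\|\le\epsilon/\tau$, as holds for $j=0$ by (1). Both functions are then bounded pointwise by $2\epsilon/\tau$, and so $\|g_{j+1}-f\|\le(C'/\tau)\epsilon^2\|g_j-f\|$. Take $C=C'/\tau$ and choose $\epsilon_0\le\tau/2$ with $C\epsilon_0^2\le1$. Induction completes the proof. □

## B The layered design

### B.1 Inputs, features, and labels

Fix $N\ge2$, scales $\alpha,\kappa\in(0,1/2]$, and masses $\pi_0,\pi>0$, $\pi_1\ge0$ with $\pi_0+(r+1)\pi+\pi_1=1$. Take orthonormal vectors $e_0$, $e_*$, and $e_{t,i}$ for $1\le t\le r+1$ and $1\le i\le N$. Their number is $d=(r+1)N+2\le3rN$.

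The signal is specified by $z\in\mathbb R^N$ and $Z_1,\dots,Z_r\in\mathbb R^{N\times N}$, with all entries in $[-1,1]$. Within each group below, the indices $i,j$ and the signs $\varsigma,\omega$ are uniform.

| Group | Mass | Raw feature | Label mean $\eta$ |
|---|---|---|---|
| Anchor | $\pi_0$ | $\alpha e_0$ | $\epsilon/2$ |
| Source | $\pi$ | $\varsigma\kappa e_{1,i}$ | $\epsilon\varsigma z_i$ |
| Link $t$, for $1\le t\le r$ | $\pi$ each | $\frac12e_0+\varsigma\kappa(e_{t,i}+\omega e_{t+1,j})$ | $\epsilon\omega(Z_t)_{ji}$ |
| Probe | $\pi_1$ | $\varsigma\kappa e_{r+1,j}$ | $0$ |

Each raw feature $\varphi$ has norm below one. Replace it by two equally likely inputs with features $\varphi\pm\sqrt{1-\|\varphi\|^2}\,e_*$ and the same label mean. The linear kernel of these features has unit diagonal and rank $d$. Neither this kernel nor $P_X$ depends on $z$ or the $Z_t$.

By symmetry and uniqueness, $f_\eta$ puts no weight on $e_*$. Write its weight vector as

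$$2\beta e_0+\kappa^{-1}\sum_{t,i}w_{t,i}e_{t,i},\qquad w=(w_1,\dots,w_{r+1}),\quad w_t\in\mathbb R^N .$$

Averaging over the signs shows that $T$ is diagonal, so the coordinate functions are orthogonal in $L^2(P_X)$. For $g\in L^2(P_X)$, let $\Lambda g\in\mathbb R^N$ be $\kappa$ times the coefficients of its projection on the last-layer coordinates. Each of these coordinates has second moment $\kappa^2(\pi+\pi_1)/N$. Therefore

$$\Lambda f_\eta=w_{r+1},\qquad \|g\|_2\ge\sqrt{\pi/N}\,\|\Lambda g\|. \tag{B.1}$$

### B.2 The minimizer solves a tridiagonal system

**Lemma B.1.** *Put $\lambda_0=\tau N/(\pi\kappa^2)$. Then*

$$\Big|4\tau\beta+2\alpha\pi_0\big\{a(2\alpha\beta)-\tfrac\epsilon2b(2\alpha\beta)\big\}\Big|\le r\pi. \tag{B.2}$$

*Moreover, $Mw=(y,0,\dots,0)$, where $y_i=\epsilon z_i\,b(w_{1,i})$ and $M\succeq\lambda_0I$ is symmetric and block tridiagonal. In particular, $\|w\|\le\epsilon\|z\|/\lambda_0$. The blocks $M_{tt}=D_t$ and $M_{t+1,t}=-B_t$ satisfy*

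$$D_t=\nu_tI+O\big((1+\pi_1/\pi)\|w\|^2\big),\qquad B_t=\frac{\epsilon b'(\beta)}NZ_t+O\big(\|w\|\|w_{t+1}\|+\epsilon\|w\|^2\big), \tag{B.3}$$

*with absolute implied constants and*

$$\nu_1=\lambda_0+a'(\beta)+p,\qquad \nu_t=\lambda_0+2a'(\beta)\ \ (2\le t\le r),\qquad \nu_{r+1}=\lambda_0+a'(\beta)+p\pi_1/\pi .$$

*Replacing $Z_r$ by $-Z_r$ replaces $w_{r+1}$ by $-w_{r+1}$.*

*Proof.* The penalty equals $2\tau\beta^2+\tau\|w\|^2/(2\kappa^2)$. A link input has score $\beta+\varsigma\Delta$, where $\Delta=w_{t,i}+\omega w_{t+1,j}$. Stationarity in $\beta$ gives (B.2), since $|a-\eta b|\le1$ and the links have total mass $r\pi$.

For each link input, define

$$h_{tij\omega}=\frac12\int_{-1}^1\big\{a'-\epsilon\omega(Z_t)_{ji}\,b'\big\}(\beta+u\Delta)\,du .$$

This is positive by (4), and $\sum_\varsigma\varsigma\,(a-\eta b)(\beta+\varsigma\Delta)=2\Delta h_{tij\omega}$. Stationarity in $w$, multiplied by $N/\pi$, is therefore the stated system with

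$$M=\lambda_0I+D^{\rm end}+\frac1{2N}\sum_{t,i,j,\omega}h_{tij\omega}\,(e_{t,i}+\omega e_{t+1,j})^{\otimes2}.$$

The diagonal matrix $D^{\rm end}$ has entries $a(w_{1,i})/w_{1,i}$ on the first layer, $(\pi_1/\pi)\,a(w_{r+1,j})/w_{r+1,j}$ on the last, and zero elsewhere. Here $a(t)/t$ means $p$ at $t=0$. All terms are positive semidefinite, so $M\succeq\lambda_0I$.

Symmetry of the integral gives

$$h_{tij\omega}=a'(\beta)-\epsilon\omega(Z_t)_{ji}\,b'(\beta)+O(\Delta^2).$$

The blocks $D_t$ are diagonal, and the middle term cancels in their entries when summed over $\omega$. Together with $a(t)/t=p+O(t^2)$, this proves the first estimate in (B.3).

Next, $(B_t)_{ji}=(h_{tij,-}-h_{tij,+})/(2N)$. The part involving $b'$ equals $N^{-1}\{\epsilon b'(\beta)(Z_t)_{ji}+O(\epsilon\|w\|^2)\}$. The function $\Delta\mapsto\frac12\int_{-1}^1a'(\beta+u\Delta)\,du$ is even and has derivative $O(|\Delta|)$. Its values at $w_{t,i}\pm w_{t+1,j}$ thus differ by $O(|w_{t,i}w_{t+1,j}|)$. An $N\times N$ matrix with entries bounded by $c/N$ has norm at most $c$, which proves the second estimate.

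Finally, negating both $Z_r$ and $w_{r+1}$ leaves the objective unchanged, after relabeling $\omega$ in link $r$ and $\varsigma$ in the probe. Uniqueness gives the last claim. □

### B.3 The last layer at weak signal

**Lemma B.2.** *Fix the design and $\tau,\delta>0$. There is $c_2\ne0$ such that, as $\epsilon\to0$ and uniformly over admissible $z,Z_1,\dots,Z_r$,*

$$w_{r+1}=c_2\,\epsilon^{2r+1}Z_r\cdots Z_1z+O(\epsilon^{2r+2}).$$

*Proof.* Expanding (1) gives $(\tau I+pT)f_\eta=s\mathcal J^*\eta+O(\epsilon^3)$. The operator $T$ is diagonal, and the $e_0$ coordinate of $\mathcal J^*\eta$ is $\pi_0\alpha\epsilon/2$. Thus $\beta=c_0\epsilon+O(\epsilon^3)$, where $c_0>0$ does not depend on $z$ or the $Z_t$. Consequently $b'(\beta)=c_0\sigma''(\delta)\epsilon+O(\epsilon^3)$, and $\sigma''(\delta)\neq0$.

Since $w=O(\epsilon)$, (B.3) first gives $B_t=O(\epsilon^2)$. The block rows after the first then give $w_{t+1}=O(\epsilon^3)$ for $t\ge1$. Substituting this back yields

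$$B_t=c_1\epsilon^2Z_t+O(\epsilon^3),\qquad D_t=\nu_t^0I+O(\epsilon^2),\qquad y=\epsilon sz+O(\epsilon^3),$$

where $c_1=c_0\sigma''(\delta)/N$ and $\nu_t^0>0$ is the value of $\nu_t$ at $\beta=0$.

Expand $M^{-1}$ in a Neumann series around its block diagonal. Terms with fewer than $r$ off-diagonal factors do not reach the last layer. The term with exactly $r$ factors contributes $D_{r+1}^{-1}B_r\cdots D_2^{-1}B_1D_1^{-1}y$, which has the stated form. The remaining terms contribute $O(\epsilon^{2r+3})$. □

## C Weak-signal lower bounds

### C.1 A Gaussian product stays hidden

Let $G_0\in\mathbb R^N$ and $G_1,\dots,G_r\in\mathbb R^{N\times N}$ have independent standard normal entries. Put $\Gamma_1=G_0$ and $\Gamma_{t+1}=G_t\Gamma_t$, so that $\mathbb E\|\Gamma_t\|^2=N^t$.

**Lemma C.1.** *Suppose a randomized procedure observes $m$ linear functionals of $G=(G_0,\dots,G_r)$ in each of $r$ adaptive rounds. There is a $\sigma$-field $\mathcal F_r$, containing its random seed and its observations, given which $\Gamma_{r+1}$ is Gaussian with a covariance $\Sigma_r$ satisfying*

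$$\mathbb E\operatorname{tr}\Sigma_r\ge N^{r+1}\Big(1-\frac{r^2m}{N^2}\Big),\qquad \mathbb E\|\Sigma_r\|\le N^r .$$

*Proof.* We give the procedure extra information. For each requested functional, reveal its contribution from each block $G_j$ separately. At the end of round $t$, also reveal all of $G_{t-1}$. Let $\mathcal F_t$ be the resulting information, with $\mathcal F_0$ generated by the seed.

The functionals of round $t$ are fixed given $\mathcal F_{t-1}$. By induction using Gaussian conditioning, the blocks $G_j$ with $j\ge t$ are independent Gaussians given $\mathcal F_t$. Each has as its covariance the projection onto its unmeasured directions.

Let $\Pi_t$ project onto the directions of $G_t$ measured in rounds $1,\dots,t$. It has rank at most $rm$ and is $\mathcal F_{t-1}$-measurable. Put $\Sigma_t=\operatorname{Cov}(\Gamma_{t+1}\mid\mathcal F_t)$, so that $\Sigma_0=I$. For $t\ge1$, the vector $\Gamma_t$ is $\mathcal F_t$-measurable, and

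$$u^\top\Sigma_tu=\|(I-\Pi_t)(u\Gamma_t^\top)\|_F^2\le\|u\|^2\|\Gamma_t\|^2 .$$

Hence $\mathbb E\|\Sigma_t\|\le N^t$ for all $t\ge0$.

Define a symmetric matrix $R_t$ by $x^\top R_tx=\sum_k\|\Pi_t(e_kx^\top)\|_F^2$, where $(e_k)$ is the standard basis of $\mathbb R^N$. It is $\mathcal F_{t-1}$-measurable, and

$$0\preceq R_t\preceq NI,\qquad \operatorname{tr}R_t=\operatorname{rank}\Pi_t\le rm,\qquad \operatorname{tr}\Sigma_t=\Gamma_t^\top(NI-R_t)\Gamma_t .$$

Dropping the nonnegative contribution of the conditional mean of $\Gamma_t$ gives

$$\mathbb E[\operatorname{tr}\Sigma_t\mid\mathcal F_{t-1}]\ge\operatorname{tr}\big((NI-R_t)\Sigma_{t-1}\big)\ge N\operatorname{tr}\Sigma_{t-1}-rm\|\Sigma_{t-1}\| .$$

Thus $\mathbb E\operatorname{tr}\Sigma_t/N^{t+1}$ starts at one and loses at most $rm/N^2$ per step. □

### C.2 Proof of Theorem 3

Take $N=8r^3Q$, $\alpha=\kappa=1/2$, $\pi_0=\pi=1/(r+2)$, and $\pi_1=0$. Set $z=G_0/L$ and $Z_t=G_t/L$, where $L$ is chosen below. The signal is admissible on the event $\Omega$ that all entries of $G$ have magnitude at most $L$. Off $\Omega$, answer the control's linear functionals in the same way and extend its decisions arbitrarily.

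By Proposition 1, Lemma C.1 applies with $m=Qd\le3rQN$. Let $\mathsf D=\operatorname{dist}(\Gamma_{r+1},\Lambda V)$. The subspace $\Lambda V$ is $\mathcal F_r$-measurable and has dimension at most $Q$. Therefore

$$\mathbb E\mathsf D^2\ge\mathbb E\big[\operatorname{tr}\Sigma_r-Q\|\Sigma_r\|\big]\ge N^{r+1}\big(1-\tfrac38-\tfrac18\big)=\tfrac12N^{r+1}.$$

Choose $L=L(r,N)$ so that $\mathbb E[\|\Gamma_{r+1}\|^2\mathbf 1_{\Omega^c}]\le N^{r+1}/4$. We have $\mathsf D\le\|\Gamma_{r+1}\|$ everywhere and $\|\Gamma_{r+1}\|\le(NL)^{r+1}$ on $\Omega$. It follows that

$$\mathbb E[\mathsf D\mathbf 1_\Omega]\ge c':=\tfrac14L^{-(r+1)}$$

for every control and every $\epsilon$. On $\Omega$, (B.1) and Lemma B.2 give

$$\inf_{g\in V}\|f_\eta-g\|_2\ge\sqrt{\pi/N}\,\big(|c_2|L^{-(r+1)}\mathsf D-C\epsilon\big)\,\epsilon^{2r+1}.$$

Averaging over $G\in\Omega$ and the seed proves the first assertion for small $\epsilon$.

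The average of $\mathsf D$ over the seed is bounded on $\Omega$. The reverse Fatou inequality along $\epsilon=1/n$ therefore gives one $G\in\Omega$ at which this average has limit superior at least $c'$. Since $q=\eta/\epsilon$ depends only on $G$, the second assertion follows after decreasing $c$. □

### C.3 Proof of Corollary 4

Use the same scales and prior, now with $\pi_1=1-\zeta/2$ and $\pi_0=\pi$. Let $j$ be the index of a random probe input, and put $\bar\Gamma=\mathbb E[\Gamma_{r+1}\mid\mathcal F_r]$. Lemma C.1 gives $\mathbb E\bar\Gamma_j^2/N^r\le3r^3Q/N$.

The variable $\|\Gamma_r\|^2$ is distributed as a product of $r$ independent $\chi^2_N$ variables. Hence $\Gamma_{r+1,j}/N^{r/2}$ converges to a standard normal as $N\to\infty$. We may therefore fix $N$, independently of the control, so that $|\Gamma_{r+1,j}|>|\bar\Gamma_j|$ except with probability $\zeta/4$. On this event, $\Gamma_{r+1,j}$ and $\Gamma_{r+1,j}-\bar\Gamma_j$ have the same nonzero sign.

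Next fix $L$ with $\Pr(\Omega^c)\le\zeta/4$. The variable $\Gamma_{r+1,j}$ has no atom at zero. For small $\epsilon$, Lemma B.2 thus shows that the probe score $\varsigma w_{r+1,j}$ has the sign of $\varsigma c_2\Gamma_{r+1,j}$ on $\Omega$, except with probability $\zeta/4$.

Given $\mathcal F_r$ and the probe input, the control's output is fixed and $\Gamma_{r+1,j}-\bar\Gamma_j$ is symmetric. The output matches a nonzero sign of $\varsigma c_2(\Gamma_{r+1,j}-\bar\Gamma_j)$ with probability at most $1/2$. So $\Omega$ holds and the classifiers disagree on the probe with probability at least $1/2-3\zeta/4$. Multiplying by the probe mass gives at least $1/2-\zeta$, and some $G\in\Omega$ attains this average. □

## D The exact geometric rate

Constants in this appendix depend only on $\epsilon,\delta,\rho_-,\rho_+$. We use the identity $\theta=2\rho/(1+\rho^2)$.

### D.1 Proof of the upper bound (5)

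Write $F=F_\eta$ and $f=f_\eta$. The control knows the balanced-label objective $\Phi=F_0$, and one fit supplies one gradient of $F$. By (4),

$$(1-\theta)\nabla^2\Phi\preceq\nabla^2F\preceq(1+\theta)\nabla^2\Phi. \tag{D.1}$$

Also $\tau I\preceq\nabla^2\Phi\preceq(\tau+\frac14)I$, and $\nabla^2F$ is $\frac14$-Lipschitz.

**Reaching a neighborhood.** We use the method of Lu et al. (2018). Let $\mathcal B(g,g')=\Phi(g)-\Phi(g')-\langle\nabla\Phi(g'),g-g'\rangle$. Start from $g_0=0$, and let $g_{k+1}$ minimize $\langle\nabla F(g_k),g\rangle+(1+\theta)\mathcal B(g,g_k)$. Then (D.1) and stationarity of this step give

$$\begin{aligned}0\le F(g_{k+1})-F(f)&\le\langle\nabla F(g_k),g_{k+1}-f\rangle+(1+\theta)\mathcal B(g_{k+1},g_k)-(1-\theta)\mathcal B(f,g_k)\\&=2\theta\,\mathcal B(f,g_k)-(1+\theta)\,\mathcal B(f,g_{k+1}).\end{aligned}$$

For $\tau\le1$ we have $\mathcal B(f,0)\le\tau^{-2}$, and hence $\|g_k-f\|^2\le2\tau^{-3}\big(2\theta/(1+\theta)\big)^k$. For any fixed $c>0$, some $k_0=O(1+\log(1/\tau))$ rounds therefore produce $\bar g$ with $\|\bar g-f\|\le c\tau^{3/2}$.

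**Accelerating.** Put $H=\nabla^2\Phi(\bar g)$ and $|h|^2=\langle h,Hh\rangle$, so that $\sqrt\tau\|h\|\le|h|\le2\|h\|$. Restart at $g_{-1}=g_0=\bar g$ with the heavy-ball iteration (Polyak, 1964)

$$g_{k+1}=g_k-(1+\rho^2)H^{-1}\nabla F(g_k)+\rho^2(g_k-g_{k-1}).$$

By (D.1), $I-H^{-1}\nabla^2F(\bar g)=\theta B$, where $B$ is a self-adjoint contraction for $|\cdot|$. By the Lipschitz bound on the Hessian, the errors $h_k=g_k-f$ obey

$$h_{k+1}=2\rho Bh_k-\rho^2h_{k-1}+n_k,\qquad |n_k|\le\tau^{-3/2}(|h_k|+|h_0|)\,|h_k|.$$

Let $U_k$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. They satisfy $|U_k|\le k+1$ on $[-1,1]$. Solving the recursion gives

$$h_k=\rho^k\{U_k(B)-\rho U_{k-1}(B)\}h_0+\sum_{j<k}\rho^{k-1-j}U_{k-1-j}(B)\,n_j .$$

Set $A=2\sup_k(2k+1)(\rho/\rho_+)^k$ and $A'=\rho_+^{-1}\sum_{l\ge0}(l+1)(\rho/\rho_+)^l$. If $|h_j|\le A\rho_+^j|h_0|$ for all $j<k$, then

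$$|h_k|\le A\rho_+^k|h_0|\Big\{\tfrac12+A'(A+1)\tau^{-3/2}|h_0|\Big\}.$$

The braces are at most one when $c$ is small, so the induction continues. After $r\ge k_0$ rounds in total, the RKHS error is at most $C\rho_+^{\,r-k_0}$. If $r<k_0$, return zero, whose error is at most $\tau^{-1}\le\tau^{-1}\rho_+^{\,r-k_0}$. Both bounds imply (5). □

### D.2 Hiding a link with bounded labels

**Lemma D.1.** *Let $\zeta\in(0,1)$ and $k=\lceil\log(2rN^2)\rceil$. Let $S\subset\mathbb R^{N\times N}$ be a subspace of dimension $m\le\zeta^4N^2/(ek)^2$. Draw independent uniform sign vectors $\xi,\xi'\in\{-1,1\}^N$. With probability at least $1-1/(2r)$, there is a matrix $Z\perp S$ with entries in $[-1,1]$ and $\|Z-\xi'\xi^\top\|_F\le3\zeta N$.*

*Proof.* Identify matrices with vectors in $\mathbb R^{N^2}$, and let the columns of $A$ be a basis of $S$. Put $\lambda_1=(\zeta/(ek))^2$. For $\vartheta>0$, minimize

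$$\log\det\big(\vartheta I+A^\top\operatorname{diag}(e^{x})A\big)-\lambda_1\sum_lx_l$$

over vectors $x\le0$. This function is at least $m\log\vartheta+\lambda_1\|x\|_1$, so a minimizer exists. At a minimizer, put

$$W=\operatorname{diag}(e^{x/2}),\qquad P=WA(\vartheta I+A^\top W^2A)^{-1}A^\top W .$$

The $l$th partial derivative is $P_{ll}-\lambda_1$. Hence $P_{ll}\le\lambda_1$, with equality whenever $W_{ll}<1$. Since $0\preceq P\preceq I$ and $\operatorname{tr}P\le m$, at most $m/\lambda_1\le\zeta^2N^2$ diagonal entries of $W$ differ from one. Moreover,

$$\|A^\top W(I-P)\|=\|\vartheta(\vartheta I+A^\top W^2A)^{-1}A^\top W\|\le\sqrt\vartheta/2 .$$

Pass to a convergent subsequence as $\vartheta\to0$. The limits $W,P$ depend only on $S$, retain the stated bounds, and satisfy $A^\top W(I-P)=0$.

Let $\Xi=\xi'\xi^\top$. Each coordinate of $P\Xi$ is a polynomial of degree two in independent signs, with second moment $(P^2)_{ll}\le\lambda_1$. For such polynomials, the $L^k$ norm is at most $k-1$ times the $L^2$ norm when $k\ge2$ (O'Donnell, 2014, Theorem 9.21). Markov's inequality gives $\Pr(|(P\Xi)_l|>\zeta)\le e^{-k}$. Thus $\|P\Xi\|_\infty\le\zeta$ with probability at least $1-1/(2r)$.

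On this event, take $Z=W(I-P)\Xi/(1+\zeta)$. It is orthogonal to $S$ and has entries in $[-1,1]$. It differs from $\Xi$ by at most $2\zeta$ where $W_{ll}=1$, and by at most $2$ elsewhere. Hence $\|Z-\Xi\|_F^2\le8\zeta^2N^2$. □

**Lemma D.2.** *For each $\zeta\in(0,1)$ there is an integer $C_\zeta$ such that the following holds with $N=C_\zeta Q^2r^4$. For every deterministic $(r,Q)$-control on a layered design, there are unit vectors $u_1,\dots,u_{r+1}$ and an admissible signal with*

$$z=\zeta u_1,\qquad \|Z_t/N+u_{t+1}u_t^\top\|\le3\zeta\quad(1\le t\le r),$$

*such that replacing $Z_r$ by $-Z_r$ does not change the control's output.*

*Proof.* The control requests at most $rQd\le3r^2QN$ functionals in total. Since $r\le N$, we have $k^2=O(\sqrt N)$ in Lemma D.1. Its dimension condition therefore holds when $C_\zeta$ is large.

Draw independent uniform sign vectors $\xi_1,\dots,\xi_{r+1}$, and put $u_t=\xi_t/\sqrt N$. Let $\eta_t$ be the signal with the anchor, the source, and links $1,\dots,t$ installed, and all later matrices set to zero. In round $t$, answer the control according to $\eta_{t-1}$. Then choose $Z_t$ to be annihilated by every functional requested in rounds $1,\dots,t$. Specifically, take the negative of the matrix from Lemma D.1 for $(\xi,\xi')=(\xi_t,\xi_{t+1})$, or zero if none exists.

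By induction, $\eta_t$ depends only on $\xi_1,\dots,\xi_{t+1}$. The requests through round $t$ depend only on the answers of earlier rounds, hence only on $\xi_1,\dots,\xi_{t-1}$. They are independent of $(\xi_t,\xi_{t+1})$, so Lemma D.1 applies conditionally. All $r$ choices succeed with probability at least $1/2$; fix such an outcome.

The functionals of round $t$ annihilate links $t,\dots,r$. Every answer is therefore correct for $\eta_r$, and remains correct when $Z_r$ is negated. □

### D.3 Proof of the lower bound (6)

**Choosing the score level.** Fix $\rho_-<\rho_1<\rho_2<\rho$ and take $\pi_1=0$. Write $\mu=\epsilon|b'(\beta)|\le1/4$. Let $t_1>0$ be the zero of $a-\frac\epsilon2b$. It exists and is unique, because this function is strictly increasing by (4), negative at zero, and positive at infinity.

By (4), $\mu/a'(\beta)\to\theta$ as $\beta\to\infty$. We have $\theta/2>\rho_2/(1+\rho_2^2)$ and $\theta>\rho_2$. We can therefore choose $t_0\ge t_1$, and then $\lambda_0,c_*>0$, so that for every $\beta\in[t_0,t_0+2]$,

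$$\lambda_0+2a'(\beta)-\mu\rho_2\le\frac\mu{\rho_2}-c_*,\qquad \lambda_0+a'(\beta)\le\frac\mu{\rho_2}-c_* . \tag{D.2}$$

Set $2\alpha=t_1/(t_0+1)$ and $\pi=c_3/r$ with $c_3\le1/4$, so that $\pi_0\ge1/2$. The braces in (B.2) increase strictly with $\beta$ and vanish at $t_0+1$. Take $c_3$ sufficiently small and $\tau\le c_3$. The increasing expression inside the absolute value in (B.2) is then below $-c_3$ at $t_0$ and above $c_3$ at $t_0+2$. Thus $\beta\in[t_0,t_0+2]$ for every admissible signal.

Let $\zeta>0$ be a constant that is chosen last, and take $N=C_\zeta Q^2r^4$. Set $\kappa^2=\tau N/(\pi\lambda_0)$, which realizes the chosen value of $\lambda_0$. The condition $\tau\le c/(Q^2r^5)$ ensures both $\kappa\le1/2$ and $\tau\le c_3$.

Given a control, take the signal from Lemma D.2. Lemma B.1 gives $\|w\|\le\zeta/\lambda_0$. Since $b'(\beta)<0$, it also gives

$$D_t=\nu_tI+O(\zeta),\qquad B_t=\mu\,u_{t+1}u_t^\top+O(\zeta),\qquad y=\epsilon s\zeta\,\big(u_1+O(\zeta)\big). \tag{D.3}$$

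The implied constants here and below do not depend on $\zeta,r,Q,\tau$.

**Eliminating the layers.** Define $S_{r+1}=D_{r+1}$ and $S_t=D_t-B_t^\top S_{t+1}^{-1}B_t$. These are Schur complements of principal submatrices of $M$, so $\lambda_0I\preceq S_t\preceq D_t$. Block elimination gives

$$w_1=S_1^{-1}y,\qquad w_{t+1}=S_{t+1}^{-1}B_tw_t .$$

Put $\chi_t=\mu\,u_t^\top S_t^{-1}u_t$. By Cauchy–Schwarz, $\chi_t\ge\mu/(u_t^\top S_tu_t)$. For small $\zeta$, the second inequality in (D.2) gives $\chi_{r+1}\ge\rho_2$. If $2\le t\le r$ and $\chi_{t+1}\ge\rho_2$, then (D.3) and the first inequality in (D.2) give

$$u_t^\top S_tu_t=\nu_t-\mu\chi_{t+1}+O(\zeta)\le\mu/\rho_2 .$$

Hence $\chi_t\ge\rho_2$ for all $t\ge2$.

**Following the signal.** Put $\ell_t=u_t^\top w_t$. From (D.3) and $\lambda_0I\preceq S_1\preceq D_1$, we get $\ell_1\ge c\zeta$ and $\|w_1\|\le C\zeta$ for small $\zeta$. Fix $A\ge1/(\lambda_0\rho_1)$, independent of $\zeta$, with $\|w_1\|\le A\ell_1$.

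Suppose $\|w_t\|\le A\ell_t$. Then $B_tw_t=\ell_t\big(\mu u_{t+1}+O(A\zeta)\big)$. For sufficiently small $\zeta$, it follows that

$$\ell_{t+1}\ge(\rho_2-CA\zeta)\,\ell_t\ge\rho_1\ell_t,\qquad \|w_{t+1}\|\le\frac{\ell_t}{\lambda_0}\le A\ell_{t+1}.$$

The smallness requirement does not depend on $t$. Fix such a $\zeta$. Induction yields $\|w_{r+1}\|\ge c\rho_1^{\,r}$.

**Two indistinguishable signals.** Negating $Z_r$ preserves the control's output by Lemma D.2 and negates $w_{r+1}$ by Lemma B.1. By (B.1), the control's error on one of the two signals is at least

$$\sqrt{\pi/N}\,\|w_{r+1}\|\ \ge\ \frac{c\,\rho_1^{\,r}}{Q\,r^{5/2}}\ \ge\ \frac{c'}{Q}\,\rho_-^{\,r}.$$

The kernel and input law were fixed before the control, so this proves (6). □
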